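\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,dsfont,enumerate}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Functional Central Limit Theorem for Square Integrable Functionals of Stochastic Gradient Langevin Dynamics}
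\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether finite variance of the test function is enough for the central limit theorem along stochastic gradient Langevin dynamics (SGLD) with a fixed stepsize and dependent data. For general strongly mixing sequences no mixing rate guarantees this. We prove that for SGLD summable mixing coefficients do, provided that the gradient depends on the data in a mildly regular way. Without such regularity we find the exact polynomial mixing rate required, and it is determined by a condition number. The main tool is a Harnack inequality for measurable dissipative drifts, uniform in the data and in the stepsize.
\end{abstract}

\section{Introduction}

The stochastic gradient Langevin dynamics (SGLD) of Welling and Teh \cite{wt} is the $\R^d$-valued recursion
\begin{equation}\label{eq:sgld}
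\theta_{n+1}=\theta_n-\la H(\theta_n,Y_n)+\sqrt{2\la}\,\xi_{n+1},
\end{equation}
started from a deterministic $\theta_0$. The stepsize $\la>0$ is fixed, the updating function $H$ is measurable, and the $\xi_n$ are i.i.d.\ standard Gaussian vectors. The data stream $\bY=(Y_n)_{n\in\Z}$ is strictly stationary and independent of the noise. When $\E H(\cdot,Y_0)=\nabla U$, the iterates serve as approximate samples from the density proportional to $e^{-U}$, and the integral of a test function $\phi$ is estimated by the average of $\phi(\theta_1),\ldots,\phi(\theta_n)$.

Lovas and R\'asonyi \cite{LR} studied these averages for bounded data and dissipative $H$ of linear growth. They showed that $\law(\theta_n)$ tends geometrically fast to a limit $\mu$ and that the iterates inherit $\alpha$-mixing from the data. From this they deduced a functional central limit theorem for $\phi$ of polynomial growth, assuming $\sum_n\alpha^Y(n)^{1-\epsilon}<\infty$ for some $\epsilon>0$. Our question is whether polynomial growth can be replaced by the condition familiar from independent sampling, $\int\phi^2\dd\mu<\infty$.

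\begin{example}\label{ex:ridge}
{\rm In Bayesian ridge regression with bounded features $z$ and responses $v$, one has
$$
H(\theta,(z,v))=(\langle\theta,z\rangle-v)z+2c\theta,
$$
where $e^{-c|\theta|^2}$ is the prior. To reuse a run for the wider prior $e^{-(c-t)|\theta|^2}$, one averages the importance weights $\phi(\theta)=e^{t|\theta|^2}$. These have only finitely many moments under $\mu$. It is customary to trust the error bars as soon as the weights have finite variance. Theorem \ref{thm:L2} below provides the corresponding central limit theorem.}
\end{example}

The transfer of $\alpha$-mixing has since been extended to unbounded and non-stationary environments, see \cite{lovas,LT,LRT}, but no result of this kind can settle our question. For variables with $p>2$ moments, the theory of $\alpha$-mixing sequences asks for $\sum_n\alpha(n)^{1-2/p}<\infty$, or for the slightly weaker quantile condition of \cite{DMR}. For $p=2$ the central limit theorem can fail at arbitrarily fast mixing rates \cite{herrndorf}. It can even fail for geometrically ergodic Markov chains \cite{bradley83,haggstrom}, which need not have a spectral gap in $L^2$ \cite{KM12}. Reversibility removes this obstacle \cite{RR}, but \eqref{eq:sgld} is in general not reversible, even when the data are constant.

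In this article we show that the answer is positive under $\sum_n\alpha^Y(n)<\infty$ for the usual models, including all finite data sets (Theorem \ref{thm:L2}). In the full generality of \cite{LR} the answer depends on an explicit condition number $\ka$ (Theorem \ref{thm:threshold}). If $\ka<2$ then summability still suffices. If $\ka\ge2$ then the rate $\alpha^Y(n)=O(n^{-s})$ suffices precisely when $s>\ka-1$. We find the threshold for $\phi\in L^p(\mu)$ as well.

The arguments rest on a pointwise bound for ratios of transition densities (Theorem \ref{thm:harnack}), which also shows that SGLD inherits $\rho$-mixing from the data. Passing from a Harnack inequality to $L^2$ estimates is a familiar idea for diffusions, see Wang \cite{wang}, where a curvature bound is assumed. For Euler schemes, Poincar\'e inequalities were obtained in \cite{LMM} under contractivity at infinity and sufficiently large noise, and convergence to $\mu$ in R\'enyi divergence was derived in \cite{VW} from an isoperimetric assumption on $\mu$. We require no continuity in $\theta$ and no assumption on $\mu$. To our knowledge, in this generality Theorems \ref{thm:L2} and \ref{thm:harnack} are new even for independent data.

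The results are formulated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. A Gaussian estimate is left to the appendix.

\section{The main results}\label{sec:main}

The following assumption is in force throughout the paper.

\begin{assumption}\label{as:basic}
The data take values in a Borel set $\Y\subset\R^m$. There are $0<\Delta<K$ and $b,L\ge0$ such that
$$
\langle H(x,y),x\rangle\ge\Delta|x|^2-b,\qquad |H(x,y)|\le K|x|+L,\qquad x\in\R^d,\ y\in\Y.
$$
The stepsize satisfies $0<\la\le\Delta/K^2$.
\end{assumption}

When $\Y$ is a ball, this is the setting of \cite{LR}. The two inequalities force $\Delta\le K$, and the borderline case $\Delta=K$, $\la<1/K$ is covered by decreasing $\Delta$ slightly. Our second assumption is used only in Theorem \ref{thm:L2}.

\begin{assumption}\label{as:reg}
For every $\eta>0$ there are a finite Borel partition of $\Y$ and $L_\eta<\infty$ such that
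$$
|H(x,y)-H(x,y')|\le\eta|x|+L_\eta,\qquad x\in\R^d,
$$
whenever $y$ and $y'$ lie in the same cell.
\end{assumption}

This holds if $\Y$ is finite. It holds if $H$ is a bounded perturbation of a function of $x$ alone, as in regularized logistic regression. It also holds if $\Y$ is bounded and $|H(x,y)-H(x,y')|\le\omega(|y-y'|)(1+|x|)$ for a modulus of continuity $\omega$, as in Example \ref{ex:ridge}.

For a stationary sequence $X$, let $\alpha^X(n)$ be the supremum of $|\P(E\cap E')-\P(E)\P(E')|$ over $E\in\sigma(X_k,k\le0)$ and $E'\in\sigma(X_k,k\ge n)$. Let $\rho^X(n)$ be the supremum of the correlations between square integrable variables measurable with respect to these two $\sigma$-algebras.

We denote by $(\theta_n^*)_{n\in\Z}$ the stationary version of \eqref{eq:sgld}, constructed in Subsection \ref{sec:stat}, and put $\mu=\law(\theta_0^*)$. For $\phi\in L^2(\mu)$ write
$$
S_n=\sum_{k=1}^n\big(\phi(\theta_k)-\mu(\phi)\big),\qquad S_n^*=\sum_{k=1}^n\big(\phi(\theta_k^*)-\mu(\phi)\big).
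$$
We say that $\phi$ \emph{satisfies the invariance principle} if the following two statements hold.
\begin{enumerate}[a)]
\item $\E(S_n^*)^2/n\to\sigma^2<\infty$, and $\sigma>0$ unless $\phi$ is Lebesgue-a.e.\ constant.
\item For every $\theta_0$, the processes $S_{\lfloor nt\rfloor}/\sqrt n$, $t\in[0,1]$, converge weakly in $D[0,1]$ to $\sigma B$, where $B$ is a standard Brownian motion.
\end{enumerate}

\begin{theorem}\label{thm:L2}
Let Assumptions \ref{as:basic} and \ref{as:reg} hold, and let $\sum_n\alpha^Y(n)<\infty$. Then every $\phi\in L^2(\mu)$ satisfies the invariance principle.
\end{theorem}

To describe what happens without Assumption \ref{as:reg}, define
$$
\ka=\frac{2K-\la K^2}{2\Delta-\la\Delta^2}\ \text{ if }d=1,\qquad
\ka=\frac{2K-\la K^2}{2\Delta-\la K^2}\ \text{ if }d\ge2,\qquad
s_p=\frac{p(\ka-1)}{(p-2)\ka+p}.
$$
Note that $\ka\to K/\Delta$ as $\la\to0$, and that $s_p$ decreases from $\ka-1$ to $1$ as $p$ runs over $[2,\ka]$.

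\begin{theorem}\label{thm:threshold}
Let $2\le p<\infty$.
\begin{enumerate}[i)]
\item Let Assumption \ref{as:basic} hold. Suppose either that $p>\ka$ and $\sum_n\alpha^Y(n)<\infty$, or that $p\le\ka$ and $\alpha^Y(n)=O(n^{-s})$ for some $s>s_p$. Then every $\phi\in L^p(\mu)$ satisfies the invariance principle.
\item Let $d\ge1$, $0<\Delta<K$ and $0<\la\le\Delta/K^2$ be such that $p\le\ka$. Then there are $H$ and a stationary $(0,1]$-valued stream satisfying Assumption \ref{as:basic} with these constants, and a locally bounded $\phi\in L^p(\mu)$, such that $\alpha^Y(n)\le2n^{-s_p}$ but $(S_n-t_n)/\sqrt n$ is not tight, for any $\theta_0$ and any constants $t_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
{\rm The mixing assumption of \cite{LR} is equivalent to $\alpha^Y(n)=O(n^{-s})$ for some $s>1$. Hence the hypotheses of that paper guarantee the invariance principle for all $\phi\in L^2(\mu)$ if and only if $\ka\le2$. For $p>2$, the exponent $s_p$ is always smaller than the classical $p/(p-2)$ and tends to it as $\ka\to\infty$. When $d=1$, every $H(\cdot,y)$ in part ii) is the Lipschitz derivative of a strongly convex function.

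Summability of $\alpha^Y$ is the usual condition for bounded variables, and it is essentially sharp for them \cite{bradley97}. One cannot hope for more here. If $H(x,y)=\Delta x-y$ and $\phi(x)=x$, then $\Delta S_n$ is the centered sum of the data plus an independent Gaussian term, up to an error bounded in probability.}
\end{remark}

For a trajectory $\by\in\Y^\Z$, let $q^{\by}_{k,n}(x,z)$, $k<n$, be the transition densities of the inhomogeneous Markov chain obtained by putting $Y_j=y_j$ in \eqref{eq:sgld}.

\begin{theorem}\label{thm:harnack}
Under Assumption \ref{as:basic} there are $c,C>0$, depending only on $d,\Delta,K,b,L$, with the following properties.
\begin{enumerate}[i)]
\item For every $\by\in\Y^\Z$ there are probability densities $\mu_n^{\by}$, $n\in\Z$, such that, whenever $\la(n-k)\ge1$,
$$
\left|\log\frac{q^{\by}_{k,n}(x,z)}{\mu^{\by}_n(z)}\right|\le Ce^{-c\la(n-k)}\big(1+|x|^2+|z|^2\big),\qquad x,z\in\R^d.
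$$
The conditional density of $\theta_n^*$ given $\bY$ is $\mu_n^{\bY}$.
\item For $n\ge2$ we have $\rho^{\theta^*}(n)\le\rho^Y(\lfloor n/2\rfloor)+Ce^{-c\la n}$, and the same holds with $\alpha$ in place of $\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}
{\rm The bound for $\alpha$ is the one of \cite{LR}, now with explicit dependence on $\la$. Summing covariances, the bound for $\rho$ gives
$$
\frac1n\E(S_n^*)^2\le\Big(\frac C\la+4\sum_{k\ge1}\rho^Y(k)\Big)\var_\mu(\phi).
$$
For independent data, $n$ iterates are thus worth at least $c\la n$ independent samples from $\mu$ for every $\phi$, including indicators of arbitrarily rare events. Averaging part i) over the data shows that $\law(\theta_n)\to\mu$ in R\'enyi divergence of every finite order. We do not track the dependence of the constants on $d$.}
\end{remark}

\section{Proofs}\label{sec:proofs}

We write
$$
F_y(x)=x-\la H(x,y),\qquad Q_yf(x)=\E f\big(F_y(x)+\sqrt{2\la}\,\xi_1\big),\qquad W(x)=1+|x|^2,\qquad N=\lceil1/\la\rceil.
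$$
Positive constants $c,C$ depend only on $d,\Delta,K,b,L$ and may change from line to line. In particular, $1\le\la N\le C$. Primed constants $c',C'$ may also depend on $\la$, $H$, the law of $\bY$ and auxiliary parameters, but not on $\phi$, on the trajectory $\by$, or on the time and space variables.

When $\by$ is fixed we omit it from the notation and put $Q_{k,n}f(x)=\int q_{k,n}(x,z)f(z)\dd z$. The symbol $\E_\nu$ refers to this frozen chain started at time $0$ from the law $\nu$. Its law at time $n$ is $\nu_n$, with density $p_n(z)=\int q_{0,n}(x,z)\,\nu(\mathrm dx)$. All densities are the everywhere defined versions given by the Chapman--Kolmogorov formula, and conditioning on $\theta_n=z$ is defined by Bayes' formula.

The plan is as follows. A ratio of two densities evolves by averaging along the chain conditioned on its endpoint. Reaching a distant point $z$ costs at most $C|z|^2$ on the logarithmic scale, whereas staying far away has a cost proportional to the time spent there. Hence the conditioned chain was, on average, much closer to the origin in the recent past (Lemma \ref{lem:back}). Iterating this gives Theorem \ref{thm:harnack}. That theorem controls the part of $S_n^*$ which is due to the noise, for every $\phi\in L^2(\mu)$. The part due to the data is a sum of the variables $\mu_k^{\bY}(\phi)$, and we show that these have more moments than $\phi(\theta_k^*)$ itself. Under Assumption \ref{as:reg} they are bounded.

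\subsection{Drift and minorization conditions}

By Assumption \ref{as:basic},
\begin{equation}\label{eq:F}
|F_y(x)|^2\le(1-2\la\Delta+\la^2K^2)|x|^2+C\la(1+|x|)\le(1-\la\Delta/2)|x|^2+C\la.
\end{equation}
We shall often use the Gaussian identity
\begin{equation}\label{eq:gauss}
\E\exp\big(t|v+\sqrt{2\la}\,\xi_1|^2\big)=(1-4\la t)^{-d/2}\exp\Big(\frac{t|v|^2}{1-4\la t}\Big),\qquad 4\la t<1.
\end{equation}
Put $V(x)=\exp(\Delta|x|^2/16)$ and $\Lambda(\nu)=\log\int V\dd\nu$. A Lyapunov function of this form is used in \cite{LR}. We need the multiplicative version of the drift condition, which goes back to Donsker and Varadhan, see \cite{KM05}. All initial laws below are assumed to have finite $\Lambda$.

\begin{lemma}\label{lem:drift}
With $c_0=\Delta^2/64$ and a constant $C_0$ depending only on $d,\Delta,K,b,L$,
$$
\Lambda(\nu_n)\le e^{-\la\Delta n/4}\Lambda(\nu)+C_0,\qquad
\E_\nu\exp\Big(c_0\la\sum_{k=0}^{n-1}W(\theta_k)\Big)\le e^{\Lambda(\nu)+C\la n}.
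$$
\end{lemma}

\begin{proof}
From \eqref{eq:F}, \eqref{eq:gauss} and $1-\la\Delta/2\le(1-\la\Delta/4)^2$ we get $Q_yV\le e^{C\la}V^{1-\la\Delta/4}$. Jensen's inequality gives $\Lambda(\nu_{k+1})\le(1-\la\Delta/4)\Lambda(\nu_k)+C\la$, and the first claim follows. The second holds because $V\ge1$ and $e^{-C\la n}V(\theta_n)\prod_{k<n}V(\theta_k)^{\la\Delta/4}$ is a supermartingale.
\end{proof}

The next lemma is a crude form of the Gaussian bounds known for Euler schemes with bounded drift \cite{LM}. It is proved in Appendix \ref{ap}.

\begin{lemma}\label{lem:density}
For all $k,x,z$, we have $-C(W(x)+W(z))\le\log q_{k,k+N}(x,z)\le CW(z)$.
\end{lemma}

\begin{corollary}
For initial laws $\nu,\nu'$,
\begin{gather}
-C\big(W(z)+\Lambda(\nu_{n-N})\big)\le\log p_n(z)\le CW(z),\qquad n\ge N,\label{eq:crude}\\
\dtv(\nu_n,\nu_n')\le Ce^{-c\la n}\big(1+\Lambda(\nu)+\Lambda(\nu')\big),\qquad n\ge0.\label{eq:tv}
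\end{gather}
\end{corollary}

\begin{proof}
Jensen's inequality gives $\int W\dd\nu\le1+C\Lambda(\nu)$ for every $\nu$. For \eqref{eq:crude}, integrate $q_{n-N,n}(\cdot,z)$ against $\nu_{n-N}$, then use Lemma \ref{lem:density} and Jensen's inequality again.

For \eqref{eq:tv} we use Theorem 1.3 of \cite{HM}. Suppose a Markov kernel $P$ satisfies $PW\le\ga_0W+K_0$ with $\ga_0<1$, and is minorized on $\{W\le R_0\}$ by a measure of mass $\alpha_0>0$, where $R_0>2K_0/(1-\ga_0)$. Then $P$ strictly contracts the distance $\int(1+\beta_0W)\dd|\nu-\nu'|$, where $\beta_0>0$ and the contraction factor depend only on $\ga_0,K_0,R_0,\alpha_0$. By \eqref{eq:F} and Lemma \ref{lem:density}, all the kernels $Q_{k,k+N}$ satisfy these conditions with common constants that do not depend on $\la$. Composing them gives \eqref{eq:tv}.
\end{proof}

\subsection{Harnack inequality}

Put $W_R=W\ind_{\{W>R\}}$. The following lemma is a drift condition for the chain run backwards in time.

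\begin{lemma}\label{lem:back}
For every $\delta>0$ there are an integer $T\ge1$ and $R\ge1$, depending only on $\delta,d,\Delta,K,b,L$, such that for all $\nu$ and $z$,
$$
\frac1{TN}\sum_{k=0}^{TN-1}\E_\nu\big[W_R(\theta_k)\mid\theta_{(T+1)N}=z\big]\le\delta\big(W(z)+\Lambda(\nu)\big).
$$
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $T$ or $R$. Let $l=TN$, $n=l+N$ and $\Sigma=\frac12c_0\la\sum_{k<l}W_R(\theta_k)$. Given $\theta_n=z$, the law of $(\theta_0,\ldots,\theta_l)$ has density $q_{l,n}(\theta_l,z)/p_n(z)$ with respect to its unconditional law. By Lemmas \ref{lem:drift}, \ref{lem:density} and \eqref{eq:crude}, this density is at most $\exp(C(W(z)+\Lambda(\nu)))$. Jensen's inequality yields
$$
\E_\nu[\Sigma\mid\theta_n=z]\le\log\E_\nu[e^\Sigma\mid\theta_n=z]\le C\big(W(z)+\Lambda(\nu)\big)+\log\E_\nu e^\Sigma.
$$
Lemma \ref{lem:drift} gives $\E_\nu e^{2\Sigma}\le e^{\Lambda(\nu)+CT}$. If $\Lambda(\nu)\ge T$, it follows that $\log\E_\nu e^\Sigma\le C\Lambda(\nu)$.

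If $\Lambda(\nu)<T$, then $W_R^2\le W^3/R\le CV/R$ implies $\E_\nu\Sigma^2\le CT^2e^T/R$. Using $e^\Sigma\le1+\Sigma e^\Sigma$ and the Cauchy--Schwarz inequality, we obtain $\E_\nu e^\Sigma\le2$ once $R=R(T)$ is large enough.

In both cases $\E_\nu[\Sigma\mid\theta_n=z]\le C(W(z)+\Lambda(\nu))$. Divide by $\frac12c_0\la l\ge\frac12c_0T$ and take $T$ large.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $p_n,p_n'$ correspond to the initial laws $\nu,\nu'$ and to the same $\by$. Then
$$
\big|\log p_n(z)-\log p_n'(z)\big|\le Ce^{-c\la n}\big(W(z)+\Lambda(\nu)+\Lambda(\nu')\big),\qquad n\ge N.
$$
\end{lemma}

\begin{proof}
For $n<4N$ this follows from \eqref{eq:crude}, so fix $n\ge4N$. Put $\ell_k=\log(p_k/p_k')$ and $h=e^{-c_1\la n}(1+\Lambda(\nu)+\Lambda(\nu'))$. By Lemma \ref{lem:drift} and \eqref{eq:tv}, we can choose the constant $c_1>0$ so that
$$
\Lambda(\nu_k),\ \Lambda(\nu_k')\le h+C_0,\qquad\dtv(\nu_k,\nu_k')\le Ch,\qquad k\ge n/4.
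$$
Take $T,R$ from Lemma \ref{lem:back} with $\delta=1/(2+2C_0)$, so that $\delta(W+h+C_0)\le W/2+h$.

We first show that, for a constant $C_1$,
\begin{equation}\label{eq:start}
\ell_k\le C_1(W_R+h),\qquad k\ge n/2.
\end{equation}
For such $k$ we have $k-N\ge n/4$, so \eqref{eq:crude} gives $\ell_k(z)\le C(W(z)+h)$. This suffices if $W(z)>R$ or $h\ge1$. Otherwise $p_k'(z)\ge c$ by \eqref{eq:crude}, while Lemma \ref{lem:density} gives
$$
|p_k(z)-p_k'(z)|\le C\dtv(\nu_{k-N},\nu_{k-N}')\le Ch.
$$
Thus $\ell_k(z)\le Ch$, and \eqref{eq:start} is proved.

Now suppose that $\ell_k\le uW_R+vh$ for all $k\ge j$, where $j\ge n/2$ and $u,v>0$. For $j\le k<i$,
$$
e^{-\ell_i(z)}=\int\frac{p_k'(x)q_{k,i}(x,z)}{p_i(z)}\dd x=\E_\nu\big[e^{-\ell_k(\theta_k)}\mid\theta_i=z\big].
$$
By Jensen's inequality, $\ell_i(z)\le u\,\E_\nu[W_R(\theta_k)\mid\theta_i=z]+vh$. Let $i\ge j+(T+1)N$ and average over $i-(T+1)N\le k<i-N$. Lemma \ref{lem:back}, applied to the chain from time $i-(T+1)N$ on, gives $\ell_i\le u(W/2+h)+vh$. We use this bound on $\{W>R\}$ and keep the bound $\ell_i\le vh$ on $\{W\le R\}$. Therefore
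$$
\ell_i\le\frac u2W_R+(u+v)h,\qquad i\ge j+(T+1)N.
$$
Starting from \eqref{eq:start}, this step can be repeated $r\ge c\la n-1$ times by time $n$. We arrive at $\ell_n\le C_1(2^{-r}W+3h)$. The lower bound follows by exchanging $\nu$ and $\nu'$.
\end{proof}

\subsection{Stationary initialization}\label{sec:stat}

We use the standard construction by backward iteration, cf.\ \cite{truquet}. A chain started from the origin has $\Lambda\le C_0$ at all later times. Hence, by \eqref{eq:tv} and Lemma \ref{lem:ratio}, the densities $q^{\by}_{k,n}(0,\cdot)$ converge in $L^1$ and pointwise as $k\to-\infty$. The limit $\mu_n^{\by}$ is a positive probability density, and it is a measurable function of $(y_{n-1},y_{n-2},\ldots)$, the same function for all $n$. Fatou's lemma and the boundedness of $q_{k,n}$ give
$$
\Lambda(\mu_n^{\by})\le C_0,\qquad\mu_n^{\by}(z)=\int\mu_k^{\by}(x)q^{\by}_{k,n}(x,z)\dd x.
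$$
Conditionally on $\bY$, let $\theta^*$ be the Markov chain with marginals $\mu_n^{\bY}$ and transition densities $q^{\bY}_{k,n}$. Then $(\theta_n^*,Y_n)_{n\in\Z}$ is stationary and $\mu$ has the density $\mu(z)=\E\mu_0^{\bY}(z)$. Part i) of Theorem \ref{thm:harnack} is Lemma \ref{lem:ratio} for the initial laws $\delta_x$ and $\mu_k^{\by}$ at time $k$.

By \eqref{eq:tv} and the Markov property,
\begin{equation}\label{eq:paths}
\dtv\big(\law((\theta_k)_{k\ge n}),\law((\theta_k^*)_{k\ge n})\big)\le Ce^{-c\la n}W(\theta_0).
\end{equation}
So $\theta^*$ is the stationary process of \cite{LR}. A fixed number of summands is negligible after division by $\sqrt n$. By \eqref{eq:paths}, it is therefore enough to prove our statements on weak convergence and tightness for $S_n^*$.

\subsection{Mixing properties}

Combine Theorem \ref{thm:harnack} i) with $|e^t-1|\le|t|e^{|t|}$. For every $\delta>0$ we obtain a constant $C_\delta$, independent of $\la$ and $\by$, such that
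\begin{equation}\label{eq:relative}
|q_{k,n}(x,z)-\mu_n(z)|\le C_\delta\,e^{-c\la(n-k)}e^{\delta|x|^2+\delta|z|^2}\mu_n(z)\qquad\text{if }\la(n-k)\ge C_\delta.
\end{equation}
Taking $\delta=\Delta/32$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gap}
|Q_{k,n}f(x)-\mu_n(f)|\le Ce^{-c\la(n-k)}V(x)^{1/2}\|f\|_{L^2(\mu_n)}\qquad\text{if }\la(n-k)\ge C.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:harnack} ii)]
The coefficients are at most $1$, so we may assume that $\la n$ is large. Let $\Phi$ and $\Psi$ be square integrable functions of $(\theta_k^*)_{k\le0}$ and $(\theta_k^*)_{k\ge n}$, respectively. Write $\E[\Psi\mid\bY,\theta_n^*]=f(\theta_n^*)$. The random function $f$ depends only on $(Y_k)_{k\ge n}$, and $\E\mu_n^{\bY}(f^2)\le\|\Psi\|_2^2$.

Let $j=\lfloor n/2\rfloor$ and $\Psi'=Q_{j,n}^{\bY}f(0)$, a function of $(Y_k)_{k\ge j}$. By the conditional Markov property, $\cov(\Phi,\Psi)=\cov(\Phi,Q_{j,n}^{\bY}f(\theta_j^*))$. By \eqref{eq:gap} and $\E[V(\theta_j^*)\mid\bY]\le C$,
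$$
\|Q_{j,n}^{\bY}f(\theta_j^*)-\Psi'\|_2\le Ce^{-c\la n}\|\Psi\|_2.
$$
Consequently $\|\Psi'\|_2\le(1+Ce^{-c\la n})\|\Psi\|_2$ and
$$
|\cov(\Phi,\Psi)|\le\big|\cov(\E[\Phi\mid\bY],\Psi')\big|+Ce^{-c\la n}\|\Phi\|_2\|\Psi\|_2.
$$
Here $\E[\Phi\mid\bY]$ is a function of $(Y_k)_{k<0}$. For centered $\Phi,\Psi$ this gives the bound for $\rho$. If $\Phi,\Psi$ are indicators, then $\E[\Phi\mid\bY]$ and $\Psi'$ take values in $[0,1]$, so their covariance is at most $\alpha^Y(j)$ in absolute value.
\end{proof}

\subsection{Proof of Theorem \ref{thm:L2}}

We need two known results about a centered, strictly stationary real sequence $X$. First, if $X$ is bounded and $\sum_n\alpha^X(n)<\infty$, then $\E(X_1+\ldots+X_n)^2/n$ converges and Donsker's theorem holds with this limiting variance \cite{DMR}. Second, Rio's maximal inequality \cite[Theorem 3.1]{rio} and H\"older's inequality give, for $2<r\le\infty$,
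\begin{equation}\label{eq:rio}
\E\max_{k\le n}(X_1+\ldots+X_k)^2\le Cn\|X_0\|_r^2\Big(1+\sum_{i\ge1}\alpha^X(i)^{1-2/r}\Big).
\end{equation}

\begin{lemma}\label{lem:criterion}
Let $2\le p<\infty$ and $2<r\le\infty$. Suppose that $\sum_n\alpha^Y(n)^{1-2/r}<\infty$ and that, for some $\delta>0$,
\begin{equation}\label{eq:gain}
\Big\|\int|\phi(z)|e^{\delta|z|^2}\mu_0^{\bY}(z)\dd z\Big\|_r\le C'\|\phi\|_{L^p(\mu)},\qquad\phi\in L^p(\mu).
\end{equation}
Then every $\phi\in L^p(\mu)$ satisfies the invariance principle.
\end{lemma}

\begin{proof}
The main point is the maximal inequality
\begin{equation}\label{eq:max}
\Big\|\max_{k\le n}|S_k^*|\Big\|_2\le C'\sqrt n\,\|\phi\|_{L^p(\mu)}.
\end{equation}
As is usual in random environments (see e.g.\ \cite{kifer}), we write $\phi(\theta_k^*)=\zeta_k+G_k$ with $G_k=\mu_k^{\bY}(\phi)$.

For $\zeta$ we use Gordin's martingale decomposition \cite{gordin}. Let $\G_k=\sigma(\bY,\theta_i^*,i\le k)$. By \eqref{eq:gap},
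$$
\|\E[\zeta_n\mid\G_0]\|_2\le Ce^{-c\la n}\|\phi\|_{L^2(\mu)},\qquad n\ge0,
$$
the bound being trivial for small $\la n$. So $\Gamma_k=\sum_{n\ge k}\E[\zeta_n\mid\G_k]$ is a stationary sequence with $\|\Gamma_0\|_2\le C'\|\phi\|_{L^2(\mu)}$, and $\zeta_k=\Gamma_k-\E[\Gamma_{k+1}\mid\G_k]$. With the martingale differences $D_k=\Gamma_k-\E[\Gamma_k\mid\G_{k-1}]$,
\begin{equation}\label{eq:gordin}
\sum_{i=1}^k\zeta_i=\sum_{i=1}^kD_i+\E[\Gamma_1\mid\G_0]-\E[\Gamma_{k+1}\mid\G_k].
\end{equation}
Apply Doob's inequality to the martingale, and bound the maximum of the squares of the last term by their sum. This proves \eqref{eq:max} for the contribution of $\zeta$.

For $G$, put $G_k^j=Q^{\bY}_{k-j,k}\phi(0)$, a function of $Y_{k-j},\ldots,Y_{k-1}$. By \eqref{eq:relative} and \eqref{eq:gain}, there is $j_0\ge1$ such that
$$
\|G_k-G_k^j\|_r\le C'e^{-c\la j}\|\phi\|_{L^p(\mu)},\qquad j\ge j_0.
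$$
Write $G_k=G_k^{j_0}+\sum_{j>j_0}(G_k^j-G_k^{j-1})$ and center each term. The term with index $j$ is a stationary sequence in $k$. Its $L^r$ norm is at most $C'e^{-c\la j}\|\phi\|_{L^p(\mu)}$, and its mixing coefficient at lag $i>j$ is at most $\alpha^Y(i-j)$. By \eqref{eq:rio}, it contributes at most $C'\sqrt{nj}\,e^{-c\la j}\|\phi\|_{L^p(\mu)}$ to \eqref{eq:max}. These bounds are summable in $j$, which proves \eqref{eq:max}.

By Theorem \ref{thm:harnack} ii), $\sum_n\alpha^{\theta^*}(n)<\infty$. Hence the variances converge and Donsker's theorem holds for bounded $\phi$. Bounded functions are dense in $L^p(\mu)$, and \eqref{eq:max} controls the error of approximation in the supremum norm, uniformly in $n$. Both statements therefore extend to all $\phi\in L^p(\mu)$.

Finally, suppose that $\sigma=0$. The $\zeta_k$ are orthogonal to all square integrable functions of $\bY$, so \eqref{eq:gordin} gives $\E D_0^2\le\sigma^2=0$. We have $\Gamma_0=u(\theta_0^*,\bY)$ for a measurable $u$, and the law of $\theta_0^*$ given $\G_{-1}$ is a non-degenerate Gaussian. Thus $D_0=0$ forces $u(\cdot,\bY)$ to be a.e.\ constant, almost surely. Since $\E[\Gamma_0\mid\bY]=0$, we get $\Gamma_0=0$ and hence $\zeta_0=0$. As $\mu_0^{\bY}$ is positive, $\phi$ is a.e.\ constant.
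\end{proof}

The next lemma says that, under Assumption \ref{as:reg}, no realization of the data makes a distant point much more likely than it is on average.

\begin{lemma}\label{lem:compare}
Under Assumption \ref{as:reg}, for every $\delta>0$ there is $C'$ such that, almost surely,
$$
\mu_0^{\bY}(z)\le C'e^{\delta|z|^2}\mu(z),\qquad z\in\R^d.
$$
\end{lemma}

\begin{proof}
Let $t\in(0,1)$. By Theorem \ref{thm:harnack} i) we can fix $l\ge N$ such that $f^{\by}(z)=q_{0,l}^{\by}(0,z)$ satisfies $|\log f^{\by}-\log\mu_l^{\by}|\le tW$ for all $\by$. For a path with $x_0=0$ and $x_l=z$, put
$$
\mathcal E^{\by}=\sum_{k=0}^{l-1}|x_{k+1}-F_{y_k}(x_k)|^2,\qquad w^{\by}=\exp\big(-\mathcal E^{\by}/(4\la)\big).
$$
Then $f^{\by}(z)=(4\pi\la)^{-dl/2}\int w^{\by}$, where the integral is over $x_1,\ldots,x_{l-1}$. By \eqref{eq:F}, $\max_k|x_k|\le l(C+\sqrt{\mathcal E^{\by}})$.

Choose $\eta>0$ with $(1+\la\eta l^{3/2})^2<1+t$, and take the corresponding partition of $\Y$. Suppose that $y_k$ and $y_k'$ lie in the same cell for each $0\le k<l$. The triangle inequality gives
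$$
\sqrt{\mathcal E^{\by'}}\le\sqrt{\mathcal E^{\by}}+\la\sqrt l\,\big(\eta\max_k|x_k|+L_\eta\big).
$$
Hence $\mathcal E^{\by'}\le(1+t)\mathcal E^{\by}+C'$, that is, $(w^{\by})^{1+t}\le C'w^{\by'}$. Also $\int(w^{\by})^t\le C'$, as one sees by dropping the last factor and integrating over $x_{l-1},\ldots,x_1$ in turn. H\"older's inequality yields
$$
\int w^{\by}\le\Big(\int(w^{\by})^{1+t}\Big)^{1-t}\Big(\int(w^{\by})^t\Big)^t,
$$
so $f^{\by}\le C'(f^{\by'})^{1-t}$. By \eqref{eq:crude}, $f^{\by'}\ge e^{-CW}$ with $C$ independent of $l$ and $t$. We conclude that
$$
\mu_l^{\by}\le C'e^{(C+2)tW}\mu_l^{\by'}.
$$
Let $E$ be an event that prescribes the cells of $Y_0,\ldots,Y_{l-1}$. Integrating in $\by'$ over $E$ shows that $\P(E)\mu_l^{\bY}\le C'e^{(C+2)tW}\mu$ on $E$. There are finitely many such events, and those of probability zero may be ignored. Taking $t$ small and using stationarity proves the lemma.
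\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
Let $\delta=\Delta/64$. By Lemma \ref{lem:compare}, the integral in \eqref{eq:gain} is almost surely at most $C'\int|\phi|V^{1/2}\dd\mu\le C'\|\phi\|_{L^2(\mu)}$. Thus Lemma \ref{lem:criterion} applies with $p=2$ and $r=\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

Let $\beta=1-\la K$. Let $\ga=1-\la\Delta$ if $d=1$, and $\ga=(1-2\la\Delta+\la^2K^2)^{1/2}$ if $d\ge2$. Then $0<\beta<\ga<1$, and
$$
\ka=\frac Aa,\qquad\text{where}\qquad a=\frac{1-\ga^2}{4\la},\quad A=\frac{1-\beta^2}{4\la}.
$$

\begin{lemma}\label{lem:tails}
If $0<a'<a$ and $A'>A$, then $c'e^{-A'|z|^2}\le\mu_0^{\by}(z)\le C'e^{-a'|z|^2}$ for all $\by$ and $z$.
\end{lemma}

\begin{proof}
We have $|F_y(x)|\le\ga|x|+C$. For $d\ge2$ this follows from \eqref{eq:F}. For $d=1$ it follows from $\beta|x|-\la L\le F_y(x)\,\mathrm{sgn}\,x\le\ga|x|+\la b$, valid for $|x|\ge1$. Since $\ga^2<1-4\la a'$,
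\begin{equation}\label{eq:upper}
\exp\Big(\frac{a'|F_y(x)|^2}{1-4\la a'}\Big)\le C'e^{a''|x|^2}\qquad\text{for some }a''<a'.
\end{equation}
By \eqref{eq:gauss}, $Q_ye^{a'|\cdot|^2}\le\frac12e^{a'|\cdot|^2}+C'$, and hence $\int e^{a'|x|^2}\mu_{-1}^{\by}(x)\dd x\le C'$ by Fatou's lemma. The maximum of $a'|z|^2-|z-v|^2/(4\la)$ over $z$ is $a'|v|^2/(1-4\la a')$. So \eqref{eq:upper} also gives $e^{a'|z|^2}q_{-1,0}(x,z)\le C'e^{a'|x|^2}$. Integration against $\mu_{-1}^{\by}$ proves the upper bound.

For the lower bound, let $O_k$ be the unit ball centered at $\beta^kz$. For $x\in O_{k+1}$ and $x'\in O_k$,
$$
|x'-F_y(x)|\le|x'-x|+\la K|x|+\la L\le(1-\beta^2)\beta^k|z|+C.
$$
Let $l$ be the least positive integer with $\beta^l|z|\le1$. Then $l\le C'(1+|z|)$, and $\mu_{-l}^{\by}(O_l)\ge c$ by \eqref{eq:crude}. Keeping only the paths that lie in $O_k$ at time $-k$ for $1\le k\le l$, we get
$$
\log\mu_0^{\by}(z)\ge-C'l-\frac1{4\la}\sum_{k=0}^{l-1}\big((1-\beta^2)\beta^k|z|+C\big)^2\ge-A|z|^2-C'(1+|z|),
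$$
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold} i)]
We choose $r\in(p,\infty]$ such that
\begin{equation}\label{eq:r}
\frac1r>\frac{\ka-p}{p(\ka-1)}\qquad\text{and}\qquad\sum_n\alpha^Y(n)^{1-2/r}<\infty.
\end{equation}
If $p>\ka$, take $r=\infty$. If $p\le\ka$, the lower bound for $1/r$ is less than $1/p$ and equals $(1-1/s_p)/2$. Any $1/r$ slightly above it then satisfies $s(1-2/r)>1$, as required.

The first inequality in \eqref{eq:r} means that $a(1-1/r)>A(1/p-1/r)$. So we can pick $a'<a$ and $A'>A$ with
$$
2\delta:=a'(1-1/r)-A'(1/p-1/r)>0.
$$
By Lemma \ref{lem:tails} and $\E\mu_0^{\bY}(z)=\mu(z)$,
$$
\|\mu_0^{\bY}(z)\|_r\le C'\mu(z)^{1/r}e^{-a'(1-1/r)|z|^2}\le C'\mu(z)^{1/p}e^{-2\delta|z|^2}.
$$
By Minkowski's and H\"older's inequalities, the left-hand side of \eqref{eq:gain} is at most
$$
C'\int|\phi(z)|\mu(z)^{1/p}e^{-\delta|z|^2}\dd z\le C'\|\phi\|_{L^p(\mu)}.
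$$
Lemma \ref{lem:criterion} now applies.
\end{proof}

Like the counterexamples of \cite{bradley83,herrndorf}, ours superposes rare events on widely separated scales. Most of the time the drift is as strong as Assumption \ref{as:basic} allows. During rare, long runs it is as weak as possible inside a large ball.

\begin{proof}[Proof of Theorem \ref{thm:threshold} ii)]
In this proof primed constants depend only on $d,\Delta,K,\la,p$. Write $s=s_p\ge1$ and $\tau=A\la K$. The definition of $s_p$ gives
\begin{equation}\label{eq:s}
\frac{A-a}s=a+\Big(1-\frac2p\Big)A,\qquad\text{and hence}\qquad\frac1s>1-\frac2p.
\end{equation}

\emph{Step 1: the updating function.} For $l,u\ge0$ let
$$
f_l(u)=\max\{\beta u-\la K,\ \ga\min(u,l)\}.
$$
This is non-decreasing in both variables, and $0\le f_l(u)\le\ga u$. For $y=1/(1+l)\in(0,1]$ we define $F_y$ so that $|F_y(x)|=f_l(|x|)$, and we set $H(x,y)=(x-F_y(x))/\la$. Let $F_y(0)=0$, and for $x\ne0$ put $t=f_l(|x|)/|x|$.

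If $d=1$ or $t\le\beta$, let $F_y(x)=tx$. Then $t\le1-\la\Delta$, so $\langle H(x,y),x\rangle\ge\Delta|x|^2$. Also $|H(x,y)|\le K(|x|+1)$.

If $d\ge2$ and $\beta<t\le\ga$, choose $F_y(x)$ measurably with $|F_y(x)|=t|x|$ and $|x-F_y(x)|=\la K|x|$. This is possible because $|1-t|<\la K<1$. Then $|H(x,y)|=K|x|$ and
$$
2\la\langle H(x,y),x\rangle=(1+\la^2K^2-t^2)|x|^2\ge2\la\Delta|x|^2.
$$
Thus the inequalities of Assumption \ref{as:basic} hold with $b=0$ and $L=K$. For $d=1$, $H(\cdot,y)$ is continuous and piecewise linear with slopes in $[\Delta,1/\la]$.

The law of $|v+\sqrt{2\la}\,\xi_1|$ depends only on $|v|$ and increases stochastically with it. Let $\psi(|v|,\cdot)$ be its quantile function, and let $\varepsilon_k$ be i.i.d.\ uniform variables on $(0,1)$. If $Y_k=1/(1+J_k)$, the process $|\theta_k|$ can be realized as
\begin{equation}\label{eq:radial}
X_{k+1}=\psi\big(f_{J_k}(X_k),\varepsilon_{k+1}\big),
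\end{equation}
which is non-decreasing in $X_0$ and in all the $J_k$. If $f_{J_k}(u)$ is replaced by $\ga u$ and $X_0=0$, we obtain the norm of a Gaussian autoregression $Z_k$ with covariance $(1-\ga^{2k})I_d/(2a)$. For large integers $R$ and all $k$,
\begin{equation}\label{eq:Z}
\P(|Z_k|\ge R)\le C'R^de^{-aR^2},\qquad\P(|Z_R|\ge R)\ge c'R^{-1}e^{-aR^2}.
\end{equation}

\emph{Step 2: the data.} Integers $R_j\ge2^j$, $j\ge1$, will be chosen in Step 3. Put $l_0=0$ and
$$
l_j=\Big\lceil\exp\Big(\frac{(A-a)R_j^2+\tau R_j}s\Big)\Big\rceil,\qquad n_j=\lceil l_j^{1+s}\rceil.
$$
We require $l_{j+1}\ge2l_j$. Let $\chi_{j,i}$, $j\ge1$, $i\in\Z$, be independent Bernoulli variables with means $1/n_j$. If $\chi_{j,i}=1$, we say that a run of type $j$ covers the times $i,\ldots,i+l_j-1$. A given time is covered by a run of type $j$ with probability at most $l_j^{-s}$, so it is almost surely covered by finitely many runs. Let $J_k$ be the length of the longest run covering $k$, with $J_k=0$ if there is none, and let $Y_k=1/(1+J_k)$.

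Deleting all runs that start at times $i\le0$ makes $(Y_k)_{k\ge n}$ independent of the original $(Y_k)_{k\le0}$. It changes $(Y_k)_{k\ge n}$ only if one of these runs covers $n$. Hence
$$
\alpha^Y(n)\le\sum_{j:\,l_j>n}l_j^{-s}\le2n^{-s}.
$$

\emph{Step 3: the test function.} We claim that if $R_j$ is large enough in terms of $R_1,\ldots,R_{j-1}$, then
\begin{equation}\label{eq:mutail}
\mu(|x|\ge R_j)\le R_j^{d+1}\exp(-AR_j^2-\tau R_j),
\end{equation}
whatever the later choices are. Let $V_*(x)=\exp(A|x|^2+\tau|x|)$. Since $1-4\la A=\beta^2$, completing the square gives
$$
\E V_*(v+\sqrt{2\la}\,\xi_1)\le C'\exp\big((A|v|^2+\tau|v|)/\beta^2\big).
$$
For $|v|=\beta|x|-\la K$, the right-hand side is at most $C'\exp(A|x|^2-\tau|x|/\beta)$. If $l\le l_{j-1}$, then $f_l(u)=\beta u-\la K$ beyond a level depending only on $l_{j-1}$. For the corresponding $y$ we thus have $Q_yV_*\le\frac12V_*+C_j'$, where $C_j'$ is determined by $l_{j-1}$.

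Start the recursion from $\theta_0=0$. Let $E$ be the event that a run of type at least $j$ meets $\{0,\ldots,l_j-1\}$. Then $\P(E)\le\sum_{i\ge j}2l_i/n_i\le4l_j^{-s}$. Outside $E$ we have $\E[V_*(\theta_{l_j})\mid\bY]\le2C_j'$. On $E$ we use that, given the data, $|\theta_{l_j}|$ is stochastically smaller than $|Z_{l_j}|$. By \eqref{eq:paths}, \eqref{eq:Z} and Markov's inequality,
$$
\mu(|x|\ge R_j)\le Ce^{-c\la l_j}+2C_j'e^{-AR_j^2-\tau R_j}+C'l_j^{-s}R_j^de^{-aR_j^2}.
$$
In view of the definition of $l_j$, this implies \eqref{eq:mutail} for large $R_j$. Fix such a sequence and set
$$
\phi(x)=\sum_{j\ge1}h_j\ind_{\{|x|\ge R_j\}},\qquad h_j=R_j^{-d-2}\exp\Big(\frac{AR_j^2+\tau R_j}p\Big).
$$
Then $\|\phi\|_{L^p(\mu)}\le\sum_j1/R_j<\infty$. The function $\phi$ is locally bounded and non-decreasing in $|x|$, and we also write it as $\phi(|x|)$.

\emph{Step 4: adding one run.} We drop the index $j$ from $R,l,n,h$ and let $j\to\infty$. Realize $|\theta_k^*|$, $k\ge0$, by \eqref{eq:radial}, and put $\Sigma=\sum_{k=1}^n\phi(X_k)$. The variables $\chi_{j,i}$, $0\le i\le n-l$, are independent of all the other inputs, including $X_0$. Pick an independent uniform $I\in\{0,\ldots,n-l\}$ and set $\chi_{j,I}$ to $1$, leaving everything else unchanged. Denote the resulting variables by $X_k'$ and $\Sigma'$.

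With respect to the law of the original inputs, the law of the modified inputs has density
$$
\frac n{n-l+1}\sum_{i=0}^{n-l}\chi_{j,i}.
$$
This has mean $1$ and variance at most $2$. Hence $\P(\Sigma'\in\cdot)\le2\,\P(\Sigma\in\cdot)^{1/2}$. If $(S_n^*-t_n)/\sqrt n$ were tight, the same would hold for the modified sums, and so $(\Sigma'-\Sigma)/\sqrt n$ would be tight. We show that it tends to infinity in probability instead.

By monotonicity $X_k'\ge X_k$ for all $k$, so
\begin{equation}\label{eq:jump}
\Sigma'-\Sigma\ge h\cdot\#\{I<k\le I+l:X_k'\ge R\}-\sum_{k=I+1}^{I+l}\phi(X_k).
\end{equation}
The last sum is non-negative with mean $l\mu(\phi)$. Cut the added run into $\lfloor l/R\rfloor$ blocks of $R$ steps. On each block, $X'$ dominates the chain $\tilde X_{k+1}=\psi(\ga\min(\tilde X_k,l),\varepsilon_{k+1})$ started from $0$ at the beginning of that block. These chains are independent. By \eqref{eq:Z}, each of them ends in $[R,\infty)$ with probability at least
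$$
\P(|Z_R|\ge R)-\sum_{k<R}\P(|Z_k|\ge l)\ge c'R^{-1}e^{-aR^2}.
$$
Put $w=lR^{-3}e^{-aR^2}$. The count in \eqref{eq:jump} thus dominates a binomial variable with mean at least $c'Rw$. From \eqref{eq:s} and $A/p\ge a$ we obtain
\begin{align*}
\log w&\ge\tau R/s-O(\log R),\\
\log(hw/l)&\ge\tau R/p-O(\log R),\\
\log(h^2w^2/n)&=\Big(\frac2p+\frac1s-1\Big)\tau R-O(\log R),
\end{align*}
where in the last line the terms of order $R^2$ cancel. All three quantities tend to infinity. By the first, the count exceeds $w$ with probability tending to one. By the second, $\Sigma'-\Sigma\ge hw/2$ with probability tending to one. By the third, $hw/\sqrt n\to\infty$. This completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:density}}\label{ap}

Let $g_v$ be the centered Gaussian density on $\R^d$ with covariance $vI_d$, and fix $z$. For $1\le j\le N$ put $\eta_j=\sqrt{\la/j}$. Then
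$$
\eta_j\ge c\la,\qquad\frac{\la^2}{\eta_j}=\la j\eta_j,\qquad\sum_{j=1}^N\eta_j\le2\sqrt{\la N}\le C.
$$
By the growth condition,
$$
\big|\,|F_y(x)-z|-|x-z|\,\big|\le\la K|x-z|+\la(K|z|+L),
$$
and $\la K\le\Delta/K<1$. Using $(u+v)^2\le(1+\eta_j)u^2+(1+1/\eta_j)v^2$, we find a constant $C_2$ such that
\begin{equation}\label{eq:dist}
e^{-C_2\eta_j}|x-z|^2-C\la j\eta_jW(z)\le|F_y(x)-z|^2\le e^{C_2\eta_j}|x-z|^2+C\la j\eta_jW(z).
\end{equation}
Define $v_0^\pm=0$ and $v_j^\pm=e^{\pm C_2\eta_j}(v_{j-1}^\pm+2\la)$. Since $\sum_j\eta_j\le C$, both $v_j^\pm$ and $v_{j-1}^\pm+2\la$ lie between $c\la j$ and $C\la j$. Hence \eqref{eq:dist} gives
\begin{align*}
g_{v_{j-1}^++2\la}(F_y(x)-z)&\le e^{C\eta_jW(z)}g_{v_j^+}(x-z),\\
g_{v_{j-1}^-+2\la}(F_y(x)-z)&\ge e^{-C\eta_jW(z)}g_{v_j^-}(x-z).
\end{align*}
Let $n=k+N$. We have $q_{n-1,n}(x,z)=g_{2\la}(F_{y_{n-1}}(x)-z)$, and $Q_y$ maps $g_v(\cdot-z)$ to $g_{v+2\la}(F_y(\cdot)-z)$. Induction on $j$ therefore shows that
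$$
e^{-C(\eta_1+\ldots+\eta_j)W(z)}g_{v_j^-}(x-z)\le q_{n-j,n}(x,z)\le e^{C(\eta_1+\ldots+\eta_j)W(z)}g_{v_j^+}(x-z).
$$
For $j=N$ we have $c\le v_N^\pm\le C$, and the lemma follows.\qed

\begin{thebibliography}{99}

\bibitem{bradley83} R.~C. Bradley. Information regularity and the central limit question. \emph{Rocky Mountain J. Math.}, 13:77--97, 1983.

\bibitem{bradley97} R.~C. Bradley. On quantiles and the central limit question for strongly mixing sequences. \emph{J. Theoret. Probab.}, 10:507--555, 1997.

\bibitem{DMR} P.~Doukhan, P.~Massart and E.~Rio. The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 30:63--82, 1994.

\bibitem{gordin} M.~I. Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR}, 188:739--741, 1969.

\bibitem{haggstrom} O.~H\"aggstr\"om. On the central limit theorem for geometrically ergodic Markov chains. \emph{Probab. Theory Related Fields}, 132:74--82, 2005.

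\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser, 2011. arXiv:0810.2777.

\bibitem{herrndorf} N.~Herrndorf. Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Ann. Probab.}, 11:809--813, 1983.

\bibitem{kifer} Y.~Kifer. Limit theorems for random transformations and processes in random environments. \emph{Trans. Amer. Math. Soc.}, 350:1481--1518, 1998.

\bibitem{KM05} I.~Kontoyiannis and S.~P. Meyn. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. \emph{Electron. J. Probab.}, 10:61--123, 2005.

\bibitem{KM12} I.~Kontoyiannis and S.~P. Meyn. Geometric ergodicity and the spectral gap of non-reversible Markov chains. \emph{Probab. Theory Related Fields}, 154:327--339, 2012.

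\bibitem{LM} V.~Lemaire and S.~Menozzi. On some non asymptotic bounds for the Euler scheme. \emph{Electron. J. Probab.}, 15:1645--1681, 2010.

\bibitem{LMM} L.~Liu, M.~B. Majka and P.~Monmarch\'e. $L^2$-Wasserstein contraction for Euler schemes of elliptic diffusions and interacting particle systems. \emph{Stochastic Process. Appl.}, 179, 2025.

\bibitem{lovas} A.~Lovas. Transition of $\alpha$-mixing in random iterations with applications in queuing theory. arXiv:2410.05056, 2024.

\bibitem{LR} A.~Lovas and M.~R\'asonyi. Functional central limit theorem and strong law of large numbers for stochastic gradient Langevin dynamics. arXiv:2210.02092, 2022.

\bibitem{LRT} A.~Lovas, M.~R\'asonyi and L.~Truquet. Sharp mixing rates for Markov chains on general spaces with unbounded random environments. arXiv:2512.15104, 2025.

\bibitem{LT} A.~Lovas and L.~Truquet. Mixing properties of some Markov chains models in random environments. arXiv:2509.16118, 2025.

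\bibitem{rio} E.~Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.

\bibitem{RR} G.~O. Roberts and J.~S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Comm. Probab.}, 2:13--25, 1997.

\bibitem{truquet} L.~Truquet. Ergodic properties of some Markov chains models in random environments. arXiv:2108.06211, 2021.

\bibitem{VW} S.~S. Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109:417--424, 1997.

\bibitem{wt} M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{Proceedings of the 28th International Conference on Machine Learning}, 681--688, 2011.

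\end{thebibliography}

\end{document}
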